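# Competing with the Best Schedule of Proximal Steps Using Only Their Gains

Claude

*Autonomous unpublished manuscript*

## Abstract

Solvers such as LaRank must choose among descent operations of unequal cost, and the right choice depends on the data. We present Reprise, a randomized scheduler that sees only the gain of each operation it runs, and we compare it with the best sequence of operations chosen in hindsight. The objective is convex. The operations are proximal steps with known durations that satisfy a splitting condition. They may overlap and may be infinitely many. If some sequence achieves a decrease in time $T$, Reprise achieves a fraction $1-\delta$ of this decrease, in expectation, in time $O(T+W)$, bookkeeping aside. The constant depends on $\delta$ only. The exploration cost $W$ does not grow with $T$ when the sequence uses a fixed finite set of operations. As an application, we determine up to a logarithmic factor how many argmax calls span-based methods need to approximately maximize the dual of a structured SVM with $C\ge1$ and bounded features.

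## 1. Introduction

Many solvers are a collection of descent operations together with a rule that decides which one runs next. LaRank (Bordes et al., 2007) trains multiclass support vector machines (SVMs) with three such operations. Because the best mixture varies between datasets, it favors the operations that recently produced large dual gains per unit of time. Its convergence theorem bounds the number of successful steps under any mixture. It does not say whether the schedule is good.

The natural benchmark is the best sequence of operations for the problem at hand. This benchmark is demanding. Each step changes the gains of all later steps, so the best sequence visits points that the scheduler never sees. Moreover, the scheduler only learns the gain of an operation by paying for it.

**Greedy Selection** The Gauss-Southwell rule can need far fewer steps than uniform sampling (Nutini et al., 2015; Karimireddy et al., 2019). It relies on the full gradient, which is precisely what LaRank cannot afford.

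**Adaptive Sampling** Sampling probabilities can be tuned with observed progress (Glasmachers & Dogan, 2013), dual residuals or gaps (Csiba et al., 2015; Osokin et al., 2016), gradient bounds (Stich et al., 2017), or bandit estimates (Salehi et al., 2018). The guarantees that improve on uniform sampling need fresh global information or depend on the accuracy of stale estimates. We know of none that competes with arbitrary sequences.

**Portfolios** Sharing time according to a prior (Levin, 1973) competes with the best single algorithm, but the slowdown is the inverse of its prior probability. Streeter and Golovin (2008) compete with entire schedules when the payoff is submodular. Convex descent lacks this property, since one step can create gain for another.

**Accelerated Methods** Carmon et al. (2021) and Asi et al. (2021) show that minimizing the maximum of $n$ convex Lipschitz functions takes about $n\epsilon^{-2/3}+\epsilon^{-2}$ evaluations. Ouyang (2026) obtains a cubic rate for convex quadratics on the $\ell_1$ ball. A matching cube root appears in one special case below. These methods prescribe their own steps and do not schedule given operations.

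**Reprise** This paper gives a scheduler whose only inputs are the durations of the operations and a prior distribution on them. The setting is convex minimization by proximal steps that satisfy the splitting condition of section 2.2.

- Reprise competes with every sequence. It obtains in expectation a fraction $1-\delta$ of the decrease of any sequence of duration $T$ in time $O_\delta(T+W)$. The factor multiplying $T$ is independent of the problem, of the number of operations, and of the prior. The prior only enters the additive term $W$ (theorem 1).
- Reprise explores almost optimally. For $n$ operations of unit duration and a uniform prior, $W=O(nT^{1/3}\log n)$, and $W$ is much smaller for many sequences. Methods that only move coordinates where they have seen a nonzero derivative cannot improve this worst case by more than the logarithm (theorem 3).
- Reprise trains structured SVMs efficiently. With features bounded by $R$ and $CR^2\ge1$, it reaches expected relative dual accuracy $\delta$ after
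$$O\Big(\frac{R^2D^*}{\delta}+n\log n\,\min\Big\{\sqrt{\frac{CR^2}{\delta}},\ \Big(\frac{R^2D^*}{\delta}\Big)^{1/3}\Big\}\Big)$$
argmax calls, where $n\ge 2$ is the number of examples and $D^*$ is the optimal dual value. For constant $R$, $C\ge1$ and small $\delta$, this is optimal among span-based methods up to the logarithm (theorems 4 and 5).

Section 2 defines the operations and the benchmark. Section 3 presents the algorithm and its analysis. Section 4 compares it with other methods and proves the lower bounds.

## 2. Descent Operations

### 2.1. Proximal Steps

We minimize $F=f+\psi$ on $\mathbb R^N$, starting from $u^0$. The function $f$ is convex and differentiable. The function $\psi$ is closed, convex, and finite at $u^0$. It can encode constraints.

A *library* is a finite or countable set of operations. Operation $i$ has a known *duration* $c_i\ge1$, a subspace $X_i$, and a norm $\|\cdot\|_i$ on $X_i$, scaled so that

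$$f(u+d)\le f(u)+\langle\nabla f(u),d\rangle+\|d\|_i^2\qquad\text{for all }u\text{ and all }d\in X_i. \tag{1}$$

Let $\ell_u(d)=\langle\nabla f(u),d\rangle+\psi(u+d)-\psi(u)$. The *gain* of operation $i$ at $u$ is

$$g_i(u)=-\min_{d\in X_i}\big\{\ell_u(d)+\|d\|_i^2\big\}\ \ge 0 .$$

Running the operation adds a minimizer $d$ to $u$ and reports the gain. By (1), $F$ decreases by at least $g_i(u)$.

### 2.2. Splitting

Constraints can create dead ends. Consider minimizing $-\sum_j u_j-Ku_p$ on $\{u\ge0,\ \sum_j u_j\le1\}$ by coordinate steps from the origin, with $\|d\|_j^2=d^2/2$. Any first step other than $p$ ends at a vertex where no operation helps. Bordes et al. (2005) exclude such dead ends with *witness families*. We use a quantitative condition in the same spirit.

**Splitting condition.** Whenever $\psi(u)$ and $\psi(z)$ are finite and $z-u$ is a finite sum $\sum_i d_i$ with $d_i\in X_i$, there are $d_i'\in X_i$ such that

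$$\sum_i d_i'=z-u,\qquad \|d'_i\|_i\le\|d_i\|_i,\qquad \sum_i\big[\psi(u+d_i')-\psi(u)\big]\le\psi(z)-\psi(u). \tag{2}$$

This condition holds in three common situations.

- *Smooth problems.* When $\psi=0$, take $d'_i=d_i$. Subspaces and norms are arbitrary. One library can mix coordinate steps, gradient steps, preconditioned steps and coarse grid corrections.
- *Disjoint blocks.* When the $X_i$ are disjoint blocks of coordinates and $\psi$ is a sum of functions of single blocks, again take $d_i'=d_i$.
- *Overlapping working sets.* Suppose that $\psi$ is a sum of functions of single coordinates, that each $X_i$ is spanned by coordinates, and that each norm is monotone in the absolute values of the coordinates. In coordinate $j$, cancel the terms $d_{ij}$ whose sign differs from that of $z_j-u_j$, and shrink the others to restore the sum. Then $d'_{ij}=\theta_{ij}(z_j-u_j)$ with $\theta_{ij}\ge0$ and $\sum_i\theta_{ij}=1$. Convexity gives (2). This is a conformal decomposition (Rockafellar, 1969).

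The multiclass SVM dual solved by LaRank has disjoint blocks, one for each row of coefficients. With $\|d\|_i^2=\frac12k(x_i,x_i)\|d\|_2^2$, operation $i$ is the exact row update of Crammer and Singer (2001).

### 2.3. Plans

A *plan* is a finite sequence of moves starting from $u^0$. Each move $d$ belongs to some $X_i$, is charged $c_i$, and decreases $F$ by at least $\|d\|_i^2$. Lemma 1 below shows that every sequence of operations is a plan. In the multiclass example, so is every sequence of LaRank's SMO steps. A plan can be chosen with complete knowledge of the problem.

Fix a prior with $\pi_i>0$ and $\sum_i\pi_i=1$, and define

$$\omega_i=\frac{c_i}{\pi_i}\ln\frac4{\pi_i}.$$

Up to the logarithm, this is the time needed to come across operation $i$ when time is shared according to $\pi$. A plan that uses operation $i$ exactly $T_i$ times has *duration* $T$ and *exploration cost* $W$ given by

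$$T=\sum_i c_iT_i,\qquad W=\min_H\Big\{\sum_{i\in H}\omega_i+\max_{i\notin H}\omega_i\sqrt{T_i}\Big\}. \tag{3}$$

Here $H$ ranges over the subsets of the operations used by the plan. Taking all of them shows that $W$ stays bounded however long the plan keeps using a fixed finite set.

In the *uniform case* there are $n$ operations, $c_i=1$ and $\pi_i=1/n$. Every $\omega_i$ then equals $\omega=n\ln(4n)$. The ratio $W/\omega$ is at most the number of distinct operations used, at most $\max_i\sqrt{T_i}$, and at most $2T^{1/3}$. The last bound comes from $H=\{i:T_i>T^{2/3}\}$.

## 3. Scheduling Algorithm

### 3.1. Elementary Step

**Lemma 1.** *Let operation $i$ make the move $d$ at $u$ with gain $g$. Then (i) $\|d\|_i^2\le g$, and (ii) $-\ell_u(d')\le g+2\|d'\|_i\sqrt g$ for all $d'\in X_i$.*

**Proof** The function $\ell_u$ is convex and vanishes at $0$. Comparing $d$ with $\theta d$ for $0<\theta<1$ gives $\ell_u(d)\le-(1+\theta)\|d\|_i^2$. Letting $\theta\to1$ proves (i).

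Comparing $d$ with $\theta d'$ gives $-\ell_u(d')\le g/\theta+\theta\|d'\|_i^2$ for $0<\theta\le1$. Take $\theta=\min\{1,\sqrt g/\|d'\|_i\}$, or let $\theta\to0$ if $g=0$. This proves (ii). □

Consider any run of operations, with iterates $u^t$. Let $\mathcal A_t$ be the set of operations run before iteration $t$. Let $U_{t,i}$ be the sum of the square roots of the gains that operation $i$ has reported so far.

Take a feasible target $z=u^0+\sum_i d_i$ with finitely many nonzero $d_i\in X_i$. Put $b_i=\|d_i\|_i$ and $B=\{i:b_i>0\}$. By lemma 1(i), $z-u^t$ is a sum of vectors of the spaces $X_i$ with norms at most $b_i+U_{t,i}$. Convexity gives $F(u^t)-F(z)\le-\ell_{u^t}(z-u^t)$. Applying (2) and then lemma 1(ii), we obtain

$$F(u^t)-F(z)\ \le\sum_{i\in B\cup\mathcal A_t}\Big[g_i(u^t)+2\,(b_i+U_{t,i})\sqrt{g_i(u^t)}\Big]. \tag{4}$$

All gains in (4) are evaluated on our own trajectory. The weights $U_{t,i}$ are known to the scheduler. The weights $b_i$ are unknown but do not change with time. This is what allows a comparison with points that we never visit. Bounding one's own displacement by the past step lengths is an idea from the analysis of matching pursuit (DeVore & Temlyakov, 1996).

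### 3.2. Selection Strategies

Reprise keeps a clock $s$ and three numbers per operation: the time $S_i$ spent running it, a reward $V_i$, and a reward estimate $G_i$. Write $V=\sum_iV_i$. There are four ways to draw an operation.

- **Explore** draws $i$ with probability $\pi_i$.
- **Repeat** draws $i$ with probability proportional to $S_i$.
- **Reinforce** draws $i$ with probability $V_i/V$.
- **Focus** draws $i$ with probability $q_i=\pi_iV/(\nu-G_i)$, where $\nu>\max_iG_i$ is the unique number that makes $\sum_iq_i=1$.

A strategy uses $\pi$ as long as its total, $\sum_i S_i$ or $V$, is zero.

**Algorithm 1** Reprise

```
1: s ← 1, and S_i, V_i, G_i ← 0 for all i.
2: loop
3:   Pick one of the four strategies uniformly and use it to draw i.
4:   if c_i ≤ s then, with probability 1/c_i,
5:      Run operation i, read its gain g, and let ρ ← sqrt(c_i g).
6:      if the strategy is Focus then G_i ← G_i + min(ρ, π_i V/2) / q_i.
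7:      V_i ← V_i + ρ,  S_i ← S_i + c_i,  s ← s + c_i.
8:   s ← s + 1.
```

Reinforce is the classical urn rule of reinforcement learning (e.g. Beggs, 2005), applied to the rewards $\sqrt{c_ig}$. Focus is a log-barrier bandit rule (Foster et al., 2016) with importance-weighted estimates (Auer et al., 2002). Its barrier is weighted by the prior and scaled by the total reward. Focus is the strategy that keeps the prior out of the factor multiplying $T$.

Elapsed time means $s-1$: the durations of the operations plus one unit per draw. We do not otherwise charge for bookkeeping. Its main part is finding $\nu$, a scalar equation with one term per operation run so far and one term for all the others.

### 3.3. Correctness and Complexity

Let $u(m)$ be the last iterate completed within time $m$, and write $[x]_+=\max\{x,0\}$.

**Theorem 1.** *Assume the setting of section 2.1 and the splitting condition. Consider any plan with duration $T$ and exploration cost $W$ that ends at $z$, with $\Gamma=F(u^0)-F(z)>0$. Then, for all $m>0$,*

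$$\mathbb E\,\big[F(u(m))-F(z)\big]_+\ \le\ 15\,\Gamma\,\Big(\frac{T+W}{m}\Big)^{1/98}. \tag{5}$$

The same run satisfies (5) for all plans. In particular, time $K_\delta\,(T+W)$ with $K_\delta=(15/\delta)^{98}$ suffices for an expected decrease of $(1-\delta)\Gamma$. We have not optimized the constants. Section 4 shows how restarts give sharp rates.

We prove a more general statement, which also covers operations that are not proximal steps.

**Theorem 2.** *Suppose that running operation $i$ at $u$ decreases $F$ by at least its reported gain $g_i(u)\ge0$. Suppose that (4) holds along every run, for some $z$ with $\Gamma=F(u^0)-F(z)>0$ and some numbers $b_i\ge0$ with finite support $B$. Then (5) holds for all $T>0$ and $W\ge1$ such that*

$$\Big(\sum_i\sqrt{c_i}\,b_i\Big)^2\le T\,\Gamma,\qquad \max_{i\in B}\omega_i\le W,\qquad \sum_{i\in B}\min\Big\{\omega_i\Gamma,\ \frac{\omega_i^2b_i^2}{W}\Big\}\le W\,\Gamma. \tag{6}$$

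**Proof of theorem 1** Let $d_i$ be the sum of the moves that the plan makes with operation $i$, and let $\Gamma_i$ be the decrease they produce. Then $b_i\le\sqrt{T_i\Gamma_i}$ and $\sum_i\Gamma_i=\Gamma$. The Cauchy-Schwarz inequality gives the first condition in (6). The second is immediate from (3). For the third, let $H$ attain the minimum in (3). Use the first term of the minimum on $H$ and the second term elsewhere. The sum is at most $\big(\sum_{i\in H}\omega_i+\max_{i\notin H}\omega_i\sqrt{T_i}\big)\Gamma=W\Gamma$. □

In the uniform case, write $W=h\omega$ with $h\ge1$. The third condition in (6) becomes $\sum_i\min\{h\Gamma,b_i^2\}\le h^2\Gamma$. Given the first condition, it holds as soon as

$$|B|\le h,\qquad\text{or}\qquad\sum_ib_i^2\le h^2\Gamma,\qquad\text{or}\qquad T\le h^3. \tag{7}$$

The last case follows from $\min\{h\Gamma,b_i^2\}\le b_i\sqrt{h\Gamma}$.

### 3.4. Proof of Theorem 2

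Number the iterations $t=0,1,\dots$ A subscript $t$ denotes a value at the beginning of iteration $t$, and $\mathbb E_t$ is the expectation given the past. Define

$$\Delta_t=[F(u^t)-F(z)]_+,\qquad\gamma_t=\Delta_t-\Delta_{t+1},\qquad r_{t,i}=\sqrt{\min\{g_i(u^t),\Delta_t\}}.$$

Running operation $i$ at iteration $t$ gives $\gamma_t\ge r_{t,i}^2$.

We may assume that the scheduler receives $r_{t,i}^2$ instead of the true gain. The two only differ at or after the step that brings $\Delta_t$ to zero, and $\Delta_t$ then stays at zero. Thus $V_{t,i}=\sqrt{c_i}\,U_{t,i}$ whenever $\Delta_t>0$, and

$$\Delta_t\le\sum_{i\in B\cup\mathcal A_t}r_{t,i}^2\ +\ 2\sum_{i\in\mathcal A_t}\frac{V_{t,i}}{\sqrt{c_i}}\,r_{t,i}\ +\ 2\sum_{i\in B}\min\{b_ir_{t,i},\Gamma\}. \tag{8}$$

Indeed, if one of the gains in (4) is at least $\Delta_t$, or if some $b_ir_{t,i}\ge\Gamma$, a single term of (8) suffices. Otherwise (8) follows from (4).

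Let $P_{t,i}$ be the conditional probability that iteration $t$ runs operation $i$. Whenever $c_i\le s_t$, which is always true for $i\in\mathcal A_t$, the first three strategies give

$$P_{t,i}\ge\frac1{4c_i}\Big(\pi_i+\frac{V_{t,i}}{V_t}\Big)\ge\frac1{4\omega_i},\qquad\text{and}\qquad P_{t,i}\ge\frac1{4s_t}\ \text{ if }i\in\mathcal A_t, \tag{9}$$

with the convention $0/0=0$.

Fix $m\ge1$. Let $t_m$ be the first $t$ with $s_t\ge m$, which is a bounded stopping time. Put

$$\bar V=V_{t_m},\qquad Y=\sum_{t<t_m}\gamma_t\sqrt{s_t},\qquad\mathcal T=\{t<t_m:\ s_t\ge W\}.$$

For $t\in\mathcal T$ and $i\in B$ we have $c_i\le\omega_i\le W\le s_t$, so (9) applies.

An operation of duration $c$ run at iteration $t<t_m$ occupies the clock interval $[s_t,s_t+c]\subset[s_t,2s_t]$. These intervals do not overlap. Hence the sum of $c/\sqrt{s_t}$ over these operations is at most $\int_0^{2m}\sqrt{2/x}\,dx=4\sqrt m$. The Cauchy-Schwarz inequality yields

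$$\bar V^2\le4\sqrt m\;Y. \tag{10}$$

**Lemma 2.** *At all times, $G_i\le6V$ for every $i$.*

**Proof** While $V=0$ we have $G=0$. For $V>0$, let $\Phi$ be the supremum of $\sum_ip_iG_i-V\,\mathrm{KL}(\pi\|p)$ over probability distributions $p$. Apply $\ln x\le x-1$ to $x=p_i(\mu-G_i)/(\pi_iV)$. This shows that, for every $\mu>\max_iG_i$,

$$\Phi\le\mu-V-V\sum_i\pi_i\ln\frac{\mu-G_i}{V}.$$

Equality holds for $\mu=\nu$, as the choice $p=q$ shows.

Let $\tilde\rho=\min\{\rho,\pi_jV/2\}$. Line 6 for operation $j$ multiplies $\nu-G_j$ by $1-\tilde\rho/(\pi_jV)\ge1/2$. Taking for $\mu$ the old value of $\nu$, we see that $\Phi$ increases by at most $-\pi_jV\ln\big(1-\tilde\rho/(\pi_jV)\big)\le2\rho$. Line 7 then increases $V$ by $\rho$, which cannot increase $\Phi$. Since $\Phi=0$ when $V$ first becomes positive, we always have $\Phi\le2V$.

Finally, let $p$ be the average of $\pi$ and the point mass at $i$. This gives $\Phi\ge G_i/2-V\ln2$, and the lemma follows. □

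**Lemma 3.** *For every $i\in B$ and every $\theta>0$,*

$$\mathbb E\sum_{t\in\mathcal T}\min\{r_{t,i},\theta\}\le24\sqrt{c_i}\;\mathbb E\bar V+16\,\theta\,\omega_i .$$

**Proof** Put $a=\theta\sqrt{c_i}$ and $y_t=\sqrt{c_i}\min\{r_{t,i},\theta\}\le a$. We split $\mathcal T$ in two parts.

When $V_t<2a/\pi_i$, inequality (9) gives $P_{t,i}\ge\pi_i(a+V_{t,i})/(8ac_i)$. Let $Z_t=\ln\big(1+y_t/(a+V_{t,i})\big)$ if operation $i$ is run, and $Z_t=0$ otherwise. Since $\ln(1+x)\ge x/2$ on $[0,1]$, we have $\mathbb E_tZ_t\ge\pi_iy_t/(16ac_i)$. Each nonzero $Z_t$ is the integral of $1/x$ over $[a+V_{t,i},\,a+V_{t,i}+y_t]$. These intervals do not overlap and lie in $[a,\,2a+2a/\pi_i]$. So $\sum Z_t\le\ln(4/\pi_i)$, and this part contributes at most $16a\omega_i$ to $\mathbb E\sum y_t$.

When $V_t\ge2a/\pi_i$, we have

$$y_t\le\min\{\sqrt{c_i}\,r_{t,i},\ \pi_iV_t/2\}=4c_i\,\mathbb E_t[G_{t+1,i}-G_{t,i}].$$

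Since $G_i$ never decreases, lemma 2 bounds the contribution of this part by $24c_i\,\mathbb E\bar V$. Add both parts and divide by $\sqrt{c_i}$. □

We now sum (8) over $t\in\mathcal T$ and take expectations, using $\sum_iP_{t,i}r_{t,i}^2\le\mathbb E_t\gamma_t$ and $\sum_t\gamma_t\le\Gamma$.

*First term.* By (9), it is at most $4(W+s_t)\,\mathbb E_t\gamma_t$. Its total is at most $4W\Gamma+4\sqrt m\,\mathbb EY$.

*Second term.* By (9), it is at most $8V_t\sum_iP_{t,i}\sqrt{c_i}\,r_{t,i}=8V_t\,\mathbb E_t[V_{t+1}-V_t]$. Its total is at most $4\,\mathbb E\bar V^2$.

*Third term.* Fix $i\in B$ and let $Q_i=\mathbb E\sum_{t\in\mathcal T}\min\{b_ir_{t,i},\Gamma\}$. Lemma 3 with $\theta=\Gamma/b_i$ gives

$$Q_i\le24\sqrt{c_i}\,b_i\,\mathbb E\bar V+16\,\omega_i\Gamma.$$

Alternatively, take $\theta=b_i\omega_i/W$ and use $r\le\min\{r,\theta\}+r^2/(4\theta)$. By (9), $b_ir_{t,i}^2/(4\theta)\le WP_{t,i}r_{t,i}^2$. Therefore

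$$Q_i\le24\sqrt{c_i}\,b_i\,\mathbb E\bar V+16\,\frac{\omega_i^2b_i^2}{W}+W\,\mathbb E\sum_{t\in\mathcal T}P_{t,i}r_{t,i}^2 .$$

Choose for each $i$ the bound that corresponds to the minimum in (6). The third term then totals at most $48\sqrt{T\Gamma}\;\mathbb E\bar V+34\,W\Gamma$.

At most $W$ iterations have $s_t<W$, and each has $\Delta_t\le\Gamma$. Let $M=T+W$. Collecting all terms, and using $48\sqrt{T\Gamma}\,\bar V\le\bar V^2+576\,T\Gamma$ together with (10), we get

$$\mathbb E\sum_{t<t_m}\Delta_t\le24\sqrt m\;\mathbb EY+576\,M\Gamma. \tag{11}$$

It remains to turn (11) into a rate. Define the nonincreasing function $e(x)=\mathbb E\Delta_{t_x}$, which equals $\Gamma$ for $x\le1$, and let

$$I(m)=\int_0^m\frac{e(x)}{2\sqrt x}\,dx .$$

Writing $\sqrt{s_t}=\int_0^{s_t}dx/(2\sqrt x)$ shows that $\mathbb EY=I(m)-\sqrt m\,e(m)$. Since $\mathbb E_t[s_{t+1}-s_t]\le2$, we also have

$$2\,\mathbb E\sum_{t<t_m}\Delta_t\ \ge\ \mathbb E\sum_{t<t_m}\Delta_t\,(s_{t+1}-s_t)\ \ge\ (m-1)\,e(m).$$

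Substituting both facts in (11), and using $e(m)\le M\Gamma$, gives $49\,m\,e(m)\le48\sqrt m\,I(m)+1153\,M\Gamma$. Hence, almost everywhere,

$$I'(m)\le\frac{24}{49}\,\frac{I(m)}m+12\,M\Gamma\,m^{-3/2}.$$

Multiply by $m^{-24/49}$ and integrate from $M$, where $I(M)\le\Gamma\sqrt M$. This gives $I(m)\le14\,\Gamma M^{1/98}m^{24/49}$ for $m\ge M$. Therefore

$$e(m)\le I(m)/\sqrt m\le14\,\Gamma\,(M/m)^{1/98}.$$

The iterate with index $t_m$ is available within time $2m$. This proves (5) for times at least $2M$. For smaller times, the right side of (5) exceeds $\Gamma$. □

## 4. Comparisons

### 4.1. Comparing Selection Rules

Any rule that selects among the operations produces a plan. Theorem 1 therefore covers greedy selection, importance sampling and every other rule, even when their cost of selection is ignored.

Theorem 2 also gives explicit rates. Consider $n$ coordinate operations, where $f$ is $L$-smooth along each coordinate and $\psi$ is separable. Suppose that $F(u)-F(z)\ge\frac\mu2\|u-z\|_1^2$ for a minimizer $z$, and let $\kappa=\max\{1,L/\mu\}$. From any starting point, (6) and (7) hold with $T=\kappa$ and $h=\kappa^{1/3}$. Restarting Reprise every

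$$O\big(\kappa+\kappa^{1/3}\,n\ln(4n)\big)$$

steps thus halves the expected error each time. The Gauss-Southwell bound for the smooth case is $O(\kappa)$ steps, each using the full gradient (Nutini et al., 2015). Reprise uses one partial derivative per step and matches this count once $\kappa\ge\omega^{3/2}$.

We now show that the exploration term is needed. The construction hides the chain function of Nesterov (2004) behind a random permutation, as Carmon et al. (2021) do for the maximum loss.

**Lemma 4.** *Let $p(1),\dots,p(h)$ be a uniformly random sequence of distinct indices in $\{1,\dots,n\}$, with $h\le n/2$. A randomized procedure probes indices. It starts in stage $0$, and passes from stage $j<h$ to stage $j+1$ when it probes $p(j+1)$. Suppose that each answer in stage $j$ depends on $p$ only through $p(1),\dots,p(j)$ and through whether the probe equals $p(j+1)$. Then the stage $J$ reached after $m$ probes satisfies $\mathbb EJ\le8m/n+2$.*

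**Proof** Extend the procedure so that it never stops. When stage $j<h$ begins, $p(j+1)$ is conditionally uniform on at least $n/2$ indices. The stage therefore lasts more than $n/4$ probes with conditional probability at least $1/2$. Among the stages begun before the $m$-th probe, at most $4m/n+1$ last that long. Their expected number, which bounds $\mathbb EJ$, is thus at most $8m/n+2$. □

Call a *probing method* any randomized algorithm that reads one partial derivative at a time at its current point, and only changes coordinates where it has seen a nonzero derivative. The changes are otherwise arbitrary, so momentum is allowed.

**Theorem 3.** *Let $h\ge16$ and $n\ge2h$. For every probing method there is a convex quadratic on $\mathbb R^n$, in the uniform case with coordinate operations, with the following properties. Some plan with $T=O(h^3)$ and $W\le hn\ln(4n)$ decreases $F$ by at least $h/4$. With fewer than $nh/64$ probes, the expected decrease of the method is less than $h/8$.*

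**Proof** Start from $u^0=0$, use $\|d\|_i^2=d^2$, and let

$$F(u)=\frac12\sum_{j=1}^h\big(u_{p(j)}-u_{p(j+1)}\big)^2-u_{p(1)},$$

where $u_{p(h+1)}$ stands for $0$. The minimum is $-h/2$, attained at $u_{p(j)}=h+1-j$. Apply theorem 2 to the library made of the $h$ chain coordinates, with $T=2h^3$ and $W=h^2\ln(4h)$. Some run of $O(h^3)$ operations then decreases $F$ by at least $h/4$. This run is the required plan.

In stage $j$, the point of a probing method is supported on $p(1),\dots,p(j)$. All derivatives outside $p(1),\dots,p(j+1)$ vanish, so lemma 4 applies. Writing $u_{p(1)}$ as the sum of the successive differences shows that $F\ge-j/2$. The expected decrease after $m$ probes is therefore at most $4m/n+1$, on average over $p$. This is less than $h/8$ when $m<nh/64$. □

### 4.2. Comparing ArgMax Calculations

We return to the problem that motivated LaRank. There are $n$ examples and a finite, possibly huge, set of at least two classes. For $y\ne y_i$, let $\phi_i(y)=\Phi(x_i,y_i)-\Phi(x_i,y)$, where $\Phi$ now denotes the joint feature map. Assume $\|\phi_i(y)\|\le R$. The dual variables satisfy $\alpha_i^y\ge0$ and $a_i=\sum_{y\ne y_i}\alpha_i^y\le C$. The dual objective is

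$$D(\alpha)=\sum_ia_i-\tfrac12\|w\|^2,\qquad w=\sum_iw_i,\qquad w_i=\sum_{y\ne y_i}\alpha_i^y\phi_i(y).$$

Its maximum is $D^*$. An *argmax call* $(i,w)$ returns the best wrong class $\hat y\in\arg\min_{y\ne y_i}\langle w,\phi_i(y)\rangle$ and the vector $\phi_i(\hat y)$. Ties are broken in a fixed order.

Operation $i$ makes one argmax call. It then maximizes $D$ with row $\alpha_i$ restricted to the triangle whose vertices are $\alpha_i$, $0$ and $C\mathbf 1_{\hat y}$. Its gain is the increase of $D$. This two-variable problem slightly extends the step of Lacoste-Julien et al. (2013), and adds at most one support vector.

We start from $\alpha=0$ and run Reprise in the uniform case, in epochs of lengths $1,2,4,\dots$ Each epoch resets the scheduler and keeps $\alpha$. The algorithm does not need to know $R$, $D^*$ or $\delta$.

**Theorem 4.** *Assume $CR^2\ge1$. For every $\delta\in(0,1)$, this algorithm reaches $\mathbb ED(\alpha)\ge(1-\delta)D^*$ within*

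$$O\Big(\frac{R^2D^*}\delta+n\ln(4n)\,\min\Big\{\sqrt{\frac{CR^2}\delta},\ \Big(\frac{R^2D^*}\delta\Big)^{1/3}\Big\}\Big)$$

*argmax calls. The constant is universal.*

**Proof** Consider an epoch starting from $\alpha^0$, and let $\alpha^*$ be optimal. We first check (4) for $F=-D$ with $b_i=R(a_i^*+a_i^0)/\sqrt2$.

The derivative $1-\langle w,\phi_i(y)\rangle$ is largest at $\hat y$. Concavity then gives $D^*-D(\alpha)\le\sum_i\varepsilon_i$, where $\varepsilon_i=\langle\nabla_iD(\alpha),\,a_i^*\mathbf 1_{\hat y}-\alpha_i\rangle$. The point $a_i^*\mathbf 1_{\hat y}$ lies in the triangle. Moving a fraction $\theta$ of the way toward it increases $D$ by $\theta\varepsilon_i-\theta^2v_i^2$, where $v_i=\|a_i^*\phi_i(\hat y)-w_i\|/\sqrt2$. As in lemma 1(ii), $\varepsilon_i\le g_i+2v_i\sqrt{g_i}$.

As in lemma 1(i), an operation with gain $g$ moves $w_i$ by at most $\sqrt{2g}$. Hence $v_i\le b_i+U_{t,i}$. Finally $\varepsilon_i=0$ for $i\notin B\cup\mathcal A_t$. This proves (4).

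If $D(\alpha)\ge0$, then $D^*\ge D(\alpha/2)=\frac14\sum_ia_i+\frac14D(\alpha)$, so $\sum_ia_i\le4D^*$. This applies to both $\alpha^0$ and $\alpha^*$. Together with $b_i\le\sqrt2RC$, it yields

$$\Big(\sum_ib_i\Big)^2\le32R^2(D^*)^2,\qquad\sum_ib_i^2\le8CR^2D^*.$$

Setting a single coefficient to $1/R^2$ shows that $R^2D^*\ge1/2$.

Let $\eta=1-D(\alpha^0)/D^*\in(0,1]$ be the relative error. By (7), theorem 2 applies with $T+W$ equal to

$$M(\eta)=\frac{32R^2D^*}\eta+\omega\min\Big\{\sqrt{\frac{8CR^2}\eta},\ \Big(\frac{32R^2D^*}\eta\Big)^{1/3}\Big\}.$$

So there is a universal $K\ge1$ such that an epoch of length at least $KM(\eta)$ leaves an expected relative error at most $\eta/16$. The function $M$ is decreasing and satisfies $M(8\eta)\le M(\eta)/2$.

Let $m$ be the first power of two above $KM(\delta/2)$, and let $\delta_j=8^j\delta/2$. For each $j\ge0$ with $\delta_j<1$, the epoch of length $m/2^j$ lasts at least $KM(\delta_j)$. It therefore turns an error $\eta$ into an expected error at most $\eta/16+\delta_j$. Before the earliest of these epochs, the error is at most $1\le2\delta_{j+1}$. By downward induction on $j$, the expected error after epoch $j$ is at most $2\delta_j$. For $j=0$ this is $\delta$, and the total time is less than $2m$. □

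The theorem of Bordes et al. (2007) counts successful steps only, whereas theorem 4 counts every call. The bound for block-coordinate Frank-Wolfe (Lacoste-Julien et al., 2013) is $O\big(n^2C^2R^2/(\delta D^*)\big)$ in our notation. Since $D^*\le nC$, theorem 4 is never worse by more than its logarithm. Its first term is smaller by the factor $(nC/D^*)^2$. For the MNIST experiment of Bordes et al. (2007), $nC/D^*$ is about $16{,}000$.

For data separable with margin $\gamma$, with $R=1$ and constant $\delta$, the bound is $O(\gamma^{-2}+n\gamma^{-2/3}\ln(4n))$. This matches the order obtained by Asi et al. (2021) with an accelerated method.

A *span method* sees the data only through argmax calls. It makes each call at a vector $w$ in the span of the vectors returned so far, and its output $\alpha$ is supported on the returned pairs $(i,\hat y)$. SVMstruct (Tsochantaridis et al., 2005), LaRank, block-coordinate Frank-Wolfe and our algorithm all work this way.

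**Theorem 5.** *Let $C\ge1$, $1\le\bar D\le nC$ and $\delta\le48^{-3}$. Suppose that a randomized span method makes at most $m$ calls and ensures $\mathbb ED(\alpha)\ge(1-\delta)D^*$ on all problems with $n$ examples, $R^2\le10$ and $D^*\le\bar D$. Then*

$$m=\Omega\big(\bar D/\delta+n\mu\big),\qquad\text{where }\ \mu=\min\big\{\sqrt{C/\delta},\ (\bar D/\delta)^{1/3}\big\}.$$

**Proof** Any vectors $\phi_i(y)$ can be realized by a joint feature map. Below, the vectors $\mathbf e$ are orthonormal.

*First term.* Let $s=\lceil\bar D/C\rceil$ and $a=\bar D/s\in[1/2,C]$. Give each of $s$ examples $K$ wrong classes with $\phi_i(y)=\mathbf e_i/\sqrt a+\mathbf e_{i,y}$. The other examples, if any, have $\phi_i(y)=\mathbf e_0$ and contribute $1/2$ to the optimum.

A row supported on $j$ classes contributes at most $\zeta(j)=aj/(2(a+j))$, and $\zeta(K)$ is attained. Thus $D^*\le\bar D$. Since $\zeta$ is concave and increasing, the error after $m$ calls is at least $s\,[\zeta(K)-\zeta(m/s)]$. As $K\to\infty$, this tends to $\bar D^2/(2(\bar D+m))$. It must not exceed $\delta\bar D$, so $m\ge\bar D/(4\delta)$.

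*Second term.* Note that $\mu\ge\delta^{-1/3}\ge48$. Let $h=\lfloor\mu/3\rfloor$, so that $h\ge16$ and $h\ge\mu/4$. If $h>n/3$, then $\bar D/\delta\ge\mu^3\ge n\mu$ and the first term suffices. Otherwise put $\lambda=8\delta h$ and $\xi=(\lambda h^2)^{-1/2}$. We have

$$\lambda\le h,\qquad\lambda h\le C,\qquad 1/8\le\lambda h^2\le\bar D.$$

Each example has two wrong classes, called *plain* and *special*. Ties go to the plain class. All vectors equal $\xi\mathbf e_0$, except for the special classes of a random chain of examples:

$$\phi_{p(1)}=(1-\lambda)\xi\,\mathbf e_0+\mathbf e_1,\qquad\phi_{p(j)}=\xi\,\mathbf e_0+\mathbf e_j-\mathbf e_{j-1}\quad(2\le j\le h).$$

All squared norms are at most $10$. Let $\beta_j$ be the special coefficient of $p(j)$, let $\beta_{h+1}=0$, and let $v=\sum_ia_i-\lambda\beta_1$. Then

$$D=\Big[v-\frac{\xi^2v^2}2\Big]+\Big[\lambda\beta_1-\frac12\sum_{j=1}^h(\beta_j-\beta_{j+1})^2\Big].$$

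If $\beta_j=0$ for all $j>J$, then $D\le\lambda h^2/2+\lambda^2J/2$. For $J=h$, equality holds with $\beta_j=\lambda(h+1-j)$ and $v=\lambda h^2$. This point is feasible, because the remaining mass lies in $[0,2\lambda h^2]$ and fits on the $n-h\ge2h$ other examples. Thus $D^*=\lambda h^2/2+\lambda^2h/2\le\lambda h^2\le\bar D$.

In stage $j$, every query vector lies in the span of $\mathbf e_0,\dots,\mathbf e_j$. Every example outside $p(1),\dots,p(j+1)$ then has a tie and returns its plain class. So lemma 4 applies. If $m\le nh/64$, then $\mathbb EJ\le h/4$, and the expected error is at least $3\lambda^2h/8=3\delta\lambda h^2>\delta D^*$. Therefore $m>n\mu/256$. □

## 5. Conclusion

For convex problems and proximal operations that satisfy the splitting condition, observed gains are enough to schedule nearly as well as hindsight allows. A fixed fraction of the progress of any plan costs a constant multiple of its duration plus its exploration cost. For structured SVMs, the same scheduler attains the optimal number of argmax calls among span methods, up to a logarithm and in the range covered by theorem 5.

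These results are theoretical, and we report no experiments. The constants are large, the durations must be known, and the SVM bounds concern the dual objective rather than the test error. The best dependence on $\delta$ in theorem 1 remains open, as does the need for the logarithm in $\omega_i$.
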